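# Minimax Rates for Learning Deep Urysohn Operators in Functional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax prediction rate for functional autoregressive models whose transition operator is a bounded-depth composition of nonlinear integral layers and nonlocal flows. The kernels are compositions of bounded Hölder functions of smoothness at least one. The process is stationary and exponentially β-mixing, and the risk is the worst case over Gaussian noise laws of bounded variance. A component of smoothness $\beta$ with $s$ integrated spatial arguments and $\tau$ state arguments contributes the rate $T^{-(2\beta+s)/(2\beta+2s+\tau)}$ if $2\beta\ge\tau$, and $T^{-2\beta/(2\beta+\tau)}$ otherwise. The slowest component sets the rate. The lower bound holds for classes of sufficiently large radius that allow smooth binary operations, and for single Urysohn layers. Penalized least squares over ReLU neural operators, fitted separately at each output location, attains the rate adaptively. An aggregated version attains it for the average forecasting error without mixing.

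## 1 Introduction

Forecasting a spatial field from its present state amounts to learning a map between function spaces. Neural operators do this by stacking integral layers with trainable kernels [13]. A basic statistical question is how many observations are needed when the true map has the same layered form.

Let $D=[0,1]^d$ and $\mathcal H=L^2(D)$. We study this question for the nonlinear functional autoregressive (NFAR) model

$$X_{t+1}(u)=\Psi_0(X_t)(u)+\xi_t(u),\qquad u\in D,\quad t\ge 0,\tag{1.1}$$

from which $X_1,\dots,X_{T+1}$ are observed.

Suzuki and Terada [19, 20] gave conditions for exponential mixing of (1.1) and extended the oracle inequality of Kurisu, Fukami, and Koike (2025) [14] to it. They applied these results to Urysohn operators $\Psi_0(x)(u)=\int_D\psi_0(u,v,x(v))\,dv$ with a compositional kernel $\psi_0$. Their benchmark is the minimax rate for estimating $\psi_0$ in finite-dimensional regression, due to Schmidt-Hieber (2020) [18]. They left open whether this is also the optimal rate for the operator.

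For one layer with a kernel in a reproducing kernel Hilbert space, Wang and Ruppert [23] and Reimherr, Sriperumbudur, and Taoufik [15] obtained optimal rates in terms of an assumed eigenvalue decay. For general operators, finite differentiability does not give algebraic rates [12], whereas holomorphy does [10, 16]. Algebraic upper bounds are also known for classes adapted to Fourier neural operators [5, 12]. Brugiapaglia, Franco, and Nelsen (2026) [2] ask for practically relevant classes with algebraic minimax rates, and whether empirical risk minimization is optimal beyond holomorphic classes. We know of no earlier matching bounds for multilayer integral operators of finite smoothness.

We obtain such bounds, up to logarithms, for smoothness at least one and in the worst case over the noise covariance. The table gives the exponent of $1/T$ in three cases, for classes of large enough radius. In the second row, $t_i^*\le t_i$ is the effective number of arguments at level $i$, defined in Corollary 3.1.

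| Operator | Regression on the kernel | Minimax exponent |
|---|---|---|
| Urysohn, $\beta$-Hölder kernel | $\frac{2\beta}{2\beta+2d+1}$ | $\frac{2\beta+d}{2\beta+2d+1}$ |
| Urysohn, compositional kernel | $\min_i\frac{2\beta_i}{2\beta_i+t_i}$ | $\min_i\frac{2\beta_i+t_i^*-1}{2\beta_i+2t_i^*-1}$ |
| Two or more scalar layers, $\beta$-Hölder kernels | $\frac{\beta}{\beta+d+1}$ | $\frac{\beta+d}{\beta+2d+1}$ |

The middle column tends to zero as the dimensions grow. The last column is always at least $1/2$.

The main step is an approximation theorem. We construct a *random* network whose mean square error, at every input, can be far smaller than any network of that size achieves uniformly. Its kernels resolve fine scales only near a few randomly chosen locations. The construction combines multilevel Monte Carlo [8, 9] with Maurey's sampling argument for convex hulls (see [3]). For flows we add Picard iteration, which was combined with multilevel sampling in [21]. Monte Carlo methods have been used to reduce the computational cost of neural operators [6, 17]; here they reduce the number of parameters. The simplest instance of the gain, the exponent $(2\beta+1)/(2\beta+2)$, is familiar from functional linear regression [7].

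Section 2 defines the operator classes, Section 3 states the results, and the appendices contain the proofs.

## 2 Notation and assumption

We write $[z]_B$ for coordinatewise clipping to $[-B,B]$. For $\beta\ge1$ and an integer $R\ge1$, let $\mathcal C^\beta(R)$ consist of the functions on a Euclidean space whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $R$.

For a bounded Lipschitz kernel $\psi(u,v,y,z)$ and a vector-valued continuous field $h$, put

$$I_\psi h(u):=\int_D\psi(u,v,h(u),h(v))\,dv .$$

We call $I_\psi$ an *integral layer*. Urysohn operators and pointwise nonlinearities are special cases. A *flow layer* is the time-one map of $\partial_rh=I_\psi h$.

Each kernel is computed by a finite directed acyclic graph. Its sources are the coordinates of $u,v$ (*spatial sources*) and of $y,z$ (*state sources*). Every other node is a *gate*, which applies a real function to the values of its parents. Each output coordinate is a gate. A set of nodes not containing the gate $g$ *separates* some sources from $g$ if it meets every directed path from those sources to $g$.

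**Definition 2.1.** Let $\beta\ge1$, and let $s,\tau\ge0$ be integers with $s+\tau\ge1$. A gate has *type* $(\beta,s,\tau)$ if

1. its function belongs to $\mathcal C^\beta(R)$;
2. at most $\tau$ nodes suffice to separate the state sources from it;
3. at most $s+\tau$ nodes suffice to separate all sources from it.

In the last layer of an operator, the coordinates of $u$ need not be separated in condition 3.

For instance, a function in $\mathcal C^\beta(R)$ of $s$ spatial coordinates and $\tau$ field values has type $(\beta,s,\tau)$.

**Definition 2.2.** Let $\mathcal T$ be a finite set of types. The class $\mathcal O(\mathcal T,R)$ of *deep Urysohn operators* consists of the maps $C(D)\to C(D)$ that are compositions of at most $R$ integral or flow layers. The first and last layers are integral layers, each graph has at most $R$ nodes, and every gate has a type in $\mathcal T$.

This is an operator analogue of the hierarchical composition models of [11, 18]. With $2\beta/0=\infty$, define

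$$\alpha:=\min_{(\beta,s,\tau)\in\mathcal T}\min\Big\{\frac{2\beta+s}{s+\tau},\frac{2\beta}{\tau}\Big\},\qquad \rho_T:=T^{-\alpha/(1+\alpha)}.\tag{2.1}$$

A *ReLU neural operator* is a composition of integral layers whose kernels are ReLU networks, followed by $[\cdot]_R$. Skip connections are allowed, the weights are dyadic rationals, and a layer may be repeated consecutively with the same weights. Let $\mathcal N$ be this countable class.

Let $|\Phi|$ be the length of a fixed prefix-free binary code that lists the graph, weights and repetition count of each layer of $\Phi\in\mathcal N$. Then $\sum_\Phi2^{-|\Phi|}\le1$. If the listed layers have $S$ units and edges in total, and all weights and counts have at most $b$ bits, then $|\Phi|\le CS(b+\log S)$.

Throughout, $c,C>0$ depend only on $d,\mathcal T,R$ and the mixing constants below.

## 3 Main results

We use the following two assumptions.

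**Assumption 3.1.** $X_0$ is a random element of $C(D)$. The $\xi_t$ are i.i.d. centered Gaussian elements of $C(D)$, independent of $X_0$, with $\sup_u\mathbb E\xi_t(u)^2\le1$.

**Assumption 3.2.** The process $\{X_t\}$ is stationary, and its β-mixing coefficients satisfy $\beta_{\rm mix}(j)\le C_1e^{-C_2j}$ for all $j\ge1$, with given $C_1,C_2>0$.

The covariance of the noise is unknown and may be degenerate.

### 3.1 Randomized approximation of deep Urysohn operators

**Theorem 3.1 (Randomized approximation).** Let $\Psi\in\mathcal O(\mathcal T,R)$ and $u_0\in D$. Let $n\ge4$ be a power of two, and let $B$ be an integer with $R^2\le B\le n$. There is a random $\Phi\in\mathcal N$ such that $|\Phi|\le Cn(B\log n)^C$ always, and

$$\sup_{x\in C(D)}\mathbb E\big|\Phi(x)(u_0)-\Psi([x]_B)(u_0)\big|^2\le Cn^{-\alpha}(\log n)^C .$$

If $\Psi$ has no flow layer, then $\Phi$ has the same number of layers as $\Psi$. If $\Psi$ is a Urysohn operator, then so is $\Phi$ before the final clipping.

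The law of $\Phi$ does not depend on $x$. Hence, for any input distribution, some realization satisfies the same bound in mean square.

**Example 3.1.** Suppose that the first layer is a smooth bounded pointwise map, so that all later fields are bounded. Sums, products and smooth activations are then gates of type $(\beta',0,2)$ with $\beta'$ as large as we like, after enlarging $R$. They do not affect $\alpha$.

Consider the standard neural operator layers

$$h\mapsto\sigma\Big(Wh(u)+b(u)+\int_D\kappa(u,v)h(v)\,dv\Big),$$

with $\sigma$ smooth and $\kappa,b$ of smoothness $\beta$. The remaining gates have type $(\beta,2d,0)$, so $\rho_T=T^{-(\beta+d)/(\beta+2d)}$. For convolution kernels $\kappa(u-v)$ the type is $(\beta,d,0)$. The neural field equation $\partial_rh=-h+\int_D\kappa(\cdot,v)f(h(v))\,dv$ gives a flow layer, in which an unknown $f\in\mathcal C^{\gamma}(R)$, $\gamma\ge1$, adds the type $(\gamma,0,1)$.

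### 3.2 An oracle inequality for location-wise operator learning

For $u\in D$, define the penalized loss

$$L_t(\Phi,u):=\sum_{i=1}^t\{X_{i+1}(u)-\Phi(X_i)(u)\}^2+8|\Phi| .$$

Let $\widehat\Phi_u$ be the first minimizer of $L_T(\cdot,u)$ in a fixed enumeration of $\mathcal N$. The least squares estimator and its aggregated version are

$$\widehat\Psi_T(x)(u):=\widehat\Phi_u(x)(u),\qquad 
\widetilde\Psi_t(x)(u):=\frac{\sum_\Phi e^{-L_{t-1}(\Phi,u)/4}\,\Phi(x)(u)}{\sum_\Phi e^{-L_{t-1}(\Phi,u)/4}} .$$

Neither uses $\mathcal T$ or the layer structure of $\Psi_0$, and $\widetilde\Psi_t$ uses only $X_1,\dots,X_t$.

Under Assumption 3.2, let $X^*$ have the stationary law and be independent of the data. The generalization error is

$$\mathcal R(\widehat\Psi,\Psi_0):=\mathbb E\|\widehat\Psi(X^*)-\Psi_0(X^*)\|_{\mathcal H}^2 .$$

**Theorem 3.2 (Oracle inequality).** Suppose that Assumption 3.1 holds, $|\Psi_0|\le R$ and $T\ge3$. Put

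$$A_T(u):=\inf_{\Phi\in\mathcal N}\frac1T\Big\{\sum_{t=1}^T\mathbb E|(\Phi-\Psi_0)(X_t)(u)|^2+|\Phi|\Big\}.$$

Then, for every $u\in D$,

$$\frac1T\sum_{t=1}^T\mathbb E|(\widetilde\Psi_t-\Psi_0)(X_t)(u)|^2\le CA_T(u).$$

If Assumption 3.2 also holds, then $\mathbb E|(\widehat\Psi_T-\Psi_0)(X^*)(u)|^2\le CA_T(u)\log T$.

The proof follows the standard arguments for complexity regularization [1] and exponential weights [4].

### 3.3 Minimax rates for the generalization error

**Theorem 3.3 (Upper bound).** Suppose that Assumption 3.1 holds, $\Psi_0\in\mathcal O(\mathcal T,R)$ and $T\ge3$. Then

$$\frac1T\sum_{t=1}^T\mathbb E\|\widetilde\Psi_t(X_t)-\Psi_0(X_t)\|_{\mathcal H}^2\le C\rho_T(\log T)^C .$$

If Assumption 3.2 also holds, then $\mathcal R(\widehat\Psi_T,\Psi_0)\le C\rho_T(\log T)^C$.

For a class $\mathcal O$ of operators, let $\mathcal R_T^*(\mathcal O):=\inf_{\widehat\Psi}\sup\mathcal R(\widehat\Psi,\Psi_0)$. The infimum is over all estimators. The supremum is over all processes (1.1) with $\Psi_0\in\mathcal O$ that satisfy Assumptions 3.1 and 3.2.

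**Theorem 3.4 (Lower bound).** Suppose that every type in $\mathcal T$ has $s\le2d$, that some type has $\tau\ge2$, and that $R\ge R_0(d,\mathcal T)$. Then, for all large $T$,

$$\mathcal R_T^*(\mathcal O(\mathcal T,R))\ge c\rho_T .$$

Moreover, there is a single noise law, independent of $T$, for which the lower bound $c\rho_T(\log T)^{-C}$ holds even if this law is known.

The type with $\tau\ge2$ is needed only to make multiplication available. Adding $(\beta',0,2)$ to $\mathcal T$ with $\beta'$ large leaves $\rho_T$ unchanged.

We now return to the model of [19, 20]. Let $\mathcal U$ be the class of Urysohn operators with kernel $g_q\circ\dots\circ g_0$. Here $g_i:\mathbb R^{d_i}\to\mathbb R^{d_{i+1}}$, $d_0=2d+1$ and $d_{q+1}=1$. Each component of $g_i$ belongs to $\mathcal C^{\beta_i}(R)$ and depends on at most $t_i\ge1$ variables.

**Corollary 3.1.** Suppose that all $\beta_i\ge1$ and that $R$ is large enough. Put $t_i^*:=\min\{t_i,d+1,d_1,\dots,d_i\}$ and

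$$\phi_T^*:=\max_{0\le i\le q}T^{-\frac{2\beta_i+t_i^*-1}{2\beta_i+2t_i^*-1}} .$$

Then $c\phi_T^*\le\mathcal R_T^*(\mathcal U)\le C\phi_T^*(\log T)^C$ for large $T$. Up to logarithmic factors, the same holds if the error is restricted to the event $\{\|X^*\|_\infty\le1\}$, as in [19].

This rate is always faster than $T^{-1/2}$. It is polynomially faster than the regression rate $\max_iT^{-2\beta_i/(2\beta_i+t_i)}$ whenever every level attaining that maximum has $t_i\ge2$.

**Corollary 3.2.** Fix a sequence of at least two integral or flow layers that begins and ends with an integral layer. Let $\mathcal V$ be the class of such operators in which all fields are scalar and every kernel belongs to $\mathcal C^\beta(R)$, with $\beta\ge1$ and $R$ large enough. Then, for large $T$,

$$cT^{-\frac{\beta+d}{\beta+2d+1}}\le\mathcal R_T^*(\mathcal V)\le CT^{-\frac{\beta+d}{\beta+2d+1}}(\log T)^C .$$

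In particular, for Lipschitz kernels the exponent is $1/2$ in every dimension and at every fixed depth of at least two.

**Remark 3.1.** Faster rates may hold for a particular noise covariance. The estimators require global optimization or summation over networks, and we make no claim about computation. Gates with $\beta<1$, and a single network shared by all output locations, are not covered.

## Appendix A Proof of Theorem 3.1

Write $n=2^J$, $\varepsilon=n^{-\alpha/2}$, and $\delta_j=2^{j/2}\varepsilon$ for $0\le j\le J$. Level $0$ is the finest. The network will clip its input at $B$, so we may assume $\|x\|_\infty\le B$. All later fields in the computation of $\Psi(x)$, including those along the flows, have coordinates bounded by $R^2\le B$. Fix one type for each gate.

**Step 1: kernels at $J+1$ resolutions.** Let $\Lambda(y)=\prod_i(1-|y_i|)_+$. For $g\in\mathcal C^\beta(R)$ and an integer $K\ge1$, put, as in [24],

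$$g_K(y)=\sum_\nu\Lambda(Ky-\nu)P_\nu(y).\tag{A.1}$$

Here $\nu$ runs over the integer lattice, and $P_\nu$ is the Taylor polynomial of $g$ at $\nu/K$ of degree $\lceil\beta\rceil-1$.

The functions $\Lambda(K\cdot-\nu)$ sum to one. On the support of each, $P_\nu-g$ is $C$-Lipschitz and bounded by $CK^{-\beta}\le C/K$. Hence $\|g_K-g\|_\infty\le CK^{-\beta}$ and $g_K$ is $C$-Lipschitz. Any partial sum of (A.1) is bounded by $C$ and is $CK$-Lipschitz.

For a kernel $\psi$ of $\Psi$, let $\psi^j$ be obtained by replacing each gate $g$ of smoothness $\beta$ by $g_K$ with $K=\lceil\delta_j^{-1/\beta}\rceil$. Since the gates are Lipschitz, $\|\psi^j-\psi\|_\infty\le C\delta_j$.

**Step 2: one randomized integral.** Let $M=\lceil1/\varepsilon\rceil$, so that every $K$ above is at most $M$. For $\nu\in\{0,\dots,M\}^d$ put $p_\nu=\int_D\Lambda(Mv-\nu)\,dv$. Draw $\nu$ with probability $p_\nu$ and form the density $\Lambda(M\cdot-\nu)/p_\nu$ on $D$. Let $w_i$ be the average of $2^i$ independent such densities. Then $\mathbb Ew_i(v)=1$, and Jensen's inequality gives

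$$\mathbb E\Big|\int_D(w_i-1)f\Big|^2\le2^{-i}\int_D|f|^2 .\tag{A.2}$$

For a family $a=(a^0,\dots,a^J)$ of fields, put $F^j(u,v)=\psi^j(u,v,[a^j(u)]_B,[a^j(v)]_B)$. Define a new family by

$$\mathcal M(a)^k(u)=\int_D\Big\{F^J(u,v)+\sum_{j=k}^{J-1}w_{j-k}(v)\,(F^j-F^{j+1})(u,v)\Big\}dv,\qquad 0\le k\le J.\tag{A.3}$$

We call $\mathcal M$ a *stage*. Different stages use independent weights $(w_i)$.

For random families put

$$\|a\|_*=\max_j\sup_u\delta_j^{-1}\big(\mathbb E|a^j(u)|^2\big)^{1/2},$$

and identify a field $h$ with the family $(h,\dots,h)$. Suppose that $a$ is independent of the weights of $\mathcal M$, that $h$ is deterministic with coordinates bounded by $B$, and that $e=\|a-h\|_*$. Let $\overline{\mathcal M}(a)$ be the mean of $\mathcal M(a)$ over the weights. We claim that

$$\|\overline{\mathcal M}(a)-I_\psi h\|_*\le C(1+e),\qquad\|\mathcal M(a)-\overline{\mathcal M}(a)\|_*\le CJ(1+e).\tag{A.4}$$

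Indeed, $F^j(u,v)-\psi(u,v,h(u),h(v))$ has $L^2$ norm at most $C(1+e)\delta_j$. The mean of (A.3) telescopes to $\int_DF^k\,dv$, which gives the first bound. By (A.2), the centered $j$th term of (A.3) has $L^2$ norm at most

$$C2^{-(j-k)/2}(1+e)\delta_j=C(1+e)\delta_k .$$

Summing over $j$ gives the second bound.

We start from $a=(x,\dots,x)$ and replace each integral layer by one stage. By (A.4), each such layer multiplies $1+e$ by at most $CJ$.

**Step 3: flow layers.** Let $H$ be a power of two in $[C_0J^2,2C_0J^2)$, with $C_0$ a large constant. Let $N$ be the smallest power of two with $N\ge\max(H,1/\varepsilon)$. Consider the Euler scheme $h_{i+1}=h_i+N^{-1}I_\psi h_i$, started from the true input of the layer. Its coordinates are bounded by $B$, and $h_N$ is uniformly within $C\varepsilon$ of the true output.

Split the $N$ steps into $H$ equal blocks. Consider a block $i_0\le i\le i_1$ with incoming family $a$ and error $e=\|a-h_{i_0}\|_*$. With new stages $\mathcal M_1,\dots,\mathcal M_{p_*}$, define

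$$a_{0,i}=a,\qquad a_{p,i}=a+\frac1N\sum_{i_0\le i'<i}\mathcal M_p(a_{p-1,i'}),\qquad1\le p\le p_* .\tag{A.5}$$

The outgoing family is $a_{p_*,i_1}$.

Let $e_p=\max_i\|a_{p,i}-h_i\|_*$, so that $e_0\le e+C/\varepsilon$. The families $a_{p-1,i}$ are independent of $\mathcal M_p$, so (A.4) gives

$$e_p\le e+CJH^{-1}(1+e_{p-1})\le e+\tfrac12(1+e_{p-1}).$$

We can therefore fix $p_*\le CJ$, independently of $x$, such that $e_{p_*-1}\le3(1+e)$.

In the last iteration, the sum of the terms $\mathcal M_{p_*}-\overline{\mathcal M}_{p_*}$ is centered given all earlier weights. It is thus orthogonal in $L^2$ to the rest of the error, for every level and every $u$. The outgoing error $e'$ satisfies

$$e'^2\le\Big(e+\frac{C(1+e)}H\Big)^2+\Big(\frac{CJ(1+e)}H\Big)^2\le e^2+\frac{C(1+e^2)}H .$$

Over all $H$ blocks, $1+e^2$ grows by a bounded factor. The Euler error adds at most $C$ to $e$.

The whole construction has $\ell\le CJ^3$ stages, and its final family satisfies

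$$\mathbb E|a^0(u_0)-\Psi(x)(u_0)|^2\le CJ^{2R}\varepsilon^2 .\tag{A.6}$$

**Step 4: pruning.** We now delete terms from (A.1) without changing $a^0(u_0)$. Fix a realization of all weights.

For $k<J$, let $U_k$ be the union of $\{u_0\}$ and the supports of all $w_i$ with $i\le k$, over all stages. Put $U_J=D$, and define

$$E_j=\bigcup_{k\le j}U_k\times U_{j-k}\quad(j<J),\qquad E_J=D\times D .$$

For $k<J$, the set $U_k$ is covered by $C\ell2^k$ cubes of side $2/M$. Hence, for $j<J$, the set $E_j$ is covered by $CJ\ell^22^j$ such cubes. In the last layer we intersect every $E_j$ with $\{u=u_0\}$.

In each gate of $\psi^j$, keep the term $\nu$ only if $\Lambda(Ky-\nu)\ne0$ for some argument $y$ that the gate receives when $(u,v)\in E_j$ and the state sources lie in $[-B,B]$. By induction along the graph, the pruned kernel equals $\psi^j$ on these inputs.

In (A.3), the coefficient of $F^j$ for $k\le j<J$ is supported in $U_{j-k}$. Thus $\mathcal M(a)^k$ on $U_k$ depends only on the values of each $F^j$ on $E_j$. Since $E_j\subset U_j\times U_j$, these values depend only on $a^j$ restricted to $U_j$. By induction over the stages, the pruned and unpruned families agree on $U_k$ at every level $k$ before the last layer. The last layer then gives the same $a^0(u_0)$, for every $x$.

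We count the terms kept in a gate of type $(\beta,s,\tau)$. Cut the unpruned graph at a separating set. The argument of the gate is then a $C$-Lipschitz function of the values at the separating nodes and of the unseparated sources. All these values are bounded by $CB$.

Condition 3 of Definition 2.1 therefore shows that at most $C(BK)^{s+\tau}$ terms are kept. Condition 2 shows that each spatial cube of side $2/M\le2/K$ contributes at most $C(BK)^\tau$ terms. So for $j<J$ the number kept is also at most $CJ\ell^22^j(BK)^\tau$.

Put $\kappa=\max(1,\delta_j^{-1/\beta})$, so that $K\le2\kappa$. If $\kappa^{s+\tau}\le n$, we use the first count. This case includes $j=J$, because $\delta_J^{-2}=n^{\alpha-1}$ and $(\alpha-1)(s+\tau)\le2\beta$. Otherwise,

$$n^{1/(s+\tau)}<\kappa\le n^{\alpha/(2\beta)},\qquad2^j\kappa^\tau=n^\alpha\kappa^{\tau-2\beta}.$$

The last expression is monotone in $\kappa$. Its values at the two endpoints are

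$$n^{\alpha-(2\beta-\tau)/(s+\tau)}\quad\text{and}\quad n^{\alpha\tau/(2\beta)},$$

and both are at most $n$ by (2.1). In all cases the gate keeps at most $Cn(BJ)^C$ terms.

**Step 5: ReLU realization.** The kernel of a pruned stage begins with clipping, which a ReLU network computes exactly. The rest is a circuit of bounded depth and size $Cn(BJ)^C$, made of affine maps, ReLUs and binary products. Its constants and intermediate values are bounded by $n^C$.

By [24, Proposition 3], multiplication on $[-A,A]^2$ is approximated within $\eta$ by a ReLU network of size $O(\log(A/\eta))$. When $A$ is a power of two, the weights of that construction are dyadic with $O(\log(A/\eta))$ bits. Replace each product in this way and round each constant to precision $\eta$. This changes the kernel uniformly by at most $n^C\eta$.

Each pruned stage is $n^C$-Lipschitz in the supremum norm. Its input is $x$ or a linear combination of outputs of earlier stages with total weight at most $\ell$. The final output therefore changes by at most $n^{C\ell}\eta$. This is below $\varepsilon$ for a choice with $\log(1/\eta)\le CJ^4$.

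Each stage that replaces an integral layer is itself one integral layer. In a block (A.5), store $(a_{0,i},\dots,a_{p_*,i})$ as channels. The update

$$a_{p,i+1}=a_{p,i}+N^{-1}\mathcal M_p(a_{p-1,i}),\qquad 1\le p\le p_*,$$

is one integral layer, repeated $N/H$ times. Copying channels between blocks takes one linear layer.

The resulting network has code length at most $Cn(BJ)^C$. The final clipping does not increase the error, so (A.6) proves the bound. The assertions about the architecture follow from the construction. ∎

## Appendix B Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Fix $u$. Put $\Delta_t(\Phi)=(\Phi-\Psi_0)(X_t)(u)$, so that $|\Delta_t|\le2R$, and

$$l_t(\Phi)=\Delta_t(\Phi)^2-2\xi_t(u)\Delta_t(\Phi).$$

This differs from the $t$th squared residual by a term that does not depend on $\Phi$. Writing $\mathbb E_t$ for expectation given $X_0,\dots,X_t$, we have

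$$\mathbb E_te^{-l_t(\Phi)/4}\le e^{-\Delta_t(\Phi)^2/8}.\tag{B.1}$$

Let $W_t=\sum_\Phi\exp\{-\sum_{i\le t}l_i(\Phi)/4-2|\Phi|\}$, and let $p_t$ be the normalized weights defining $\widetilde\Psi_t$. By (B.1), Jensen's inequality and the bound on $\Delta_t$,

$$\mathbb E_t\log\frac{W_t}{W_{t-1}}\le\log\sum_\Phi p_t(\Phi)e^{-\Delta_t(\Phi)^2/8}\le-c\,|(\widetilde\Psi_t-\Psi_0)(X_t)(u)|^2 .$$

Sum over $t$, use $W_0\le1$, and bound $W_T$ below by any one of its terms. This gives the first assertion.

For the second, (B.1) shows that

$$V=\sum_\Phi\exp\Big\{\sum_{t\le T}\big(\Delta_t(\Phi)^2/8-l_t(\Phi)/4\big)-|\Phi|\Big\}$$

has $\mathbb EV\le1$. By the definition of $\widehat\Phi_u$, for every $\Phi$,

$$\frac18\sum_t\Delta_t(\widehat\Phi_u)^2+|\widehat\Phi_u|\le\log V+\frac14\sum_tl_t(\Phi)+2|\Phi| .$$

Taking expectations yields

$$\mathbb E\Big[\sum_t\Delta_t(\widehat\Phi_u)^2+|\widehat\Phi_u|\Big]\le CTA_T(u).\tag{B.2}$$

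Choose $b=\lceil C\log T\rceil$ with $\beta_{\rm mix}(b)\le T^{-2}$. Since $TA_T(u)\ge1$, we may assume $T\ge b$. Put $m=\lfloor T/b\rfloor$, $r(\Phi)=\mathbb E\Delta_1(\Phi)^2$, and

$$G=\sup_\Phi\Big\{\frac m2r(\Phi)-\sum_{i\le m}\Delta_{ib}(\Phi)^2-4R^2|\Phi|\Big\}.$$

If $X_b,\dots,X_{mb}$ were independent, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ would give $\mathbb Ee^{G/(4R^2)}\le1$, and hence $\mathbb EG_+\le4R^2$. Their joint law is within $m\beta_{\rm mix}(b)$ of the product law in total variation [25], and $G_+\le2R^2m$. Therefore $\mathbb EG_+\le6R^2$. Together with (B.2), this gives $m\,\mathbb Er(\widehat\Phi_u)\le CTA_T(u)$, as required. ∎

**Proof of Theorem 3.3.** It suffices to consider large $T$. Since the kernels are Lipschitz, and by Gronwall's inequality for the flows,

$$|\Psi_0(x)-\Psi_0(x')|(u)\le C\Big(|x-x'|(u)+\int_D|x-x'|\Big).$$

Take $B=R^2+\lceil\log T\rceil$. For $t\ge1$ we have $|X_t(v)|\le R+|\xi_{t-1}(v)|$, so the Gaussian tail bound gives

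$$\mathbb E|\Psi_0([X_t]_B)(u)-\Psi_0(X_t)(u)|^2\le C/T .$$

Apply Theorem 3.1 with $u_0=u$ and $n\asymp T^{1/(1+\alpha)}$. Bounding the infimum in $A_T(u)$ by the average over the random network, we get

$$\sup_uA_T(u)\le C(n^{-\alpha}+n/T)(\log T)^C\le C\rho_T(\log T)^C .$$

Now apply Theorem 3.2 and integrate over $u$. ∎

## Appendix C Proofs of Theorem 3.4 and the corollaries

All the lower bounds come from one construction. Fix $\beta\ge1$ and nonzero pairs $(s_a,\tau_a)\in\{0,\dots,d\}\times\{0,1\}$, $a=1,\dots,m$, which we call *factors*. Put $s=\sum_as_a$ and $\tau=\sum_a\tau_a$. Let $\iota$ be a smooth nondecreasing function that equals the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. All variables denoted by $Z$ are independent standard normal.

**Step 1: the noise.** Split $[0,1]$ into equal intervals $I_1,\dots,I_m$. Let $\xi=Z_0/2+\zeta$, where $\zeta=\sum_a\zeta_a$ and $\zeta_a$ is defined as follows.

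If $s_a=0$, choose a smooth probability density $\chi_a(v_1)$ and a continuous function $0\le\omega_a(v_1)\le1$. Both are supported inside $I_a$, and $\omega_a=1$ on the support of $\chi_a$. When $m=1$, take $\chi_a=\omega_a=1$ instead. Put $\zeta_a=Z_a\omega_a/2$.

If $s_a\ge1$, choose $\chi,\omega\in C_c^\infty((0,1)^{s_a})$ with $|\omega|\le1$, $\int\chi_+=\int\chi_-=1$, and $\omega=\operatorname{sign}\chi$ on $\{\chi\ne0\}$. Choose disjoint intervals $I_{a,k}\subset I_a$ of length $|I_a|k^{-2}$, for $k\ge2$. A *cell of level $k$* is a dyadic cube $Q$ of side $2^{-k}$ in $I_{a,k}\times[0,1]^{s_a-1}$. Let $\chi_Q,\omega_Q$ be $\chi,\omega$ translated and dilated to $Q$, viewed as functions of the first $s_a$ coordinates. Put

$$\zeta_a=\sum_{k\ge2}k^{-2}\sum_{Q\text{ of level }k}Z_Q\omega_Q .$$

The supports are disjoint, and the maximum of $|Z_Q|$ over level $k$ is almost surely $O(\sqrt k)$. The series thus converges uniformly, and $\xi$ satisfies Assumption 3.1.

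**Step 2: features.** For large $T$, choose $K=2^k$ with $K\le T^{1/(2\beta+2s+\tau)}<2K$, and put $\lambda=k^{-2}$. Fix a nonzero $\phi\in C_c^\infty(0,1)$. Let $\phi_\nu(z)=\phi(Kz-\nu)$ for $0\le\nu<\lfloor\lambda K\rfloor$. These functions have disjoint supports in $(0,\lambda)$.

Consider fields $x=S+\zeta$ with $S\in\mathbb R$. Let $f$ range over the $\phi_\nu$ if $\tau_a=1$, and let $f=\iota$ if $\tau_a=0$. The *features* of factor $a$ are

$$\int_D\chi_af(x(v))\,dv=f(S+Z_a/2)\qquad\text{if }s_a=0,$$

$$\int_D\chi_Qf(x(v))\,dv=K^{-s_a}\{f(S+\lambda Z_Q)-f(S-\lambda Z_Q)\}\qquad\text{if }s_a\ge1,$$

where $Q$ ranges over the cells of level $k$.

Let $\Gamma_a(S)$ be the second moment matrix of these features for fixed $S$. Features of different cells are independent and centered. The variables $S\pm\lambda Z_Q$ and $S+Z_a/2$ have densities at most $C/\lambda$. Hence

$$\Gamma_a(S)\preceq C\lambda^{-1}K^{-2s_a-\tau_a}I\qquad\text{for all }S.$$

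If $S\in[-\lambda,0]$, at most one of $S\pm\lambda Z_Q$ is positive, so $\Gamma_a(S)$ is diagonal. The densities are then bounded below on $(0,\lambda)$. Also, $\iota(S+\lambda Z)-\iota(S-\lambda Z)=2\lambda Z$ when $|Z|\le1$. Hence

$$\Gamma_a(S)\succeq c\lambda^2K^{-2s_a-\tau_a}I\qquad\text{for }S\in[-\lambda,0].$$

Let $f_1,\dots,f_N$ be all products of one feature from each factor, so that $N\ge c\lambda^{2m}K^{s+\tau}$. The factors are independent for fixed $S$. The products therefore have second moment matrix $\Gamma(S)=\bigotimes_a\Gamma_a(S)$, and

$$\Gamma(S)\preceq C\lambda^{-m}K^{-2s-\tau}I\ \ (S\in\mathbb R),\qquad\Gamma(S)\succeq c\lambda^{2m}K^{-2s-\tau}I\ \ (S\in[-\lambda,0]).\tag{C.1}$$

**Step 3: testing.** Put $\delta=c_0\lambda^{m/2}K^{-\beta}$, with $c_0$ a small constant.

**Lemma C.1.** Suppose that for each $\theta\in\{0,1\}^N$ a class contains an operator whose output is a constant function $F_\theta(x)$. Suppose also that $|F_\theta|\le C\delta$ and $F_\theta(S+\zeta)=\delta\sum_i\theta_if_i$. Then, for the noise of Step 1 and large $T$, the minimax risk over this class is at least

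$$c\lambda^{5m+1}T^{-(2\beta+s)/(2\beta+2s+\tau)} .$$

*Proof.* Any two transition laws of the chain are within $C\delta$ in total variation. The chain thus has a unique stationary law $\pi_\theta$, and $\beta_{\rm mix}(j)\le(C\delta)^j$. So Assumption 3.2 holds for large $T$.

In the stationary chain, $X_t=S_t+\zeta^{(t)}$. Given the past, $S_t$ is $N(F_\theta(X_{t-1}),1/4)$, and $\zeta^{(t)}$ is an independent copy of $\zeta$. Let $\mathbb P_\theta$ be the law of $(S_t,\zeta^{(t)})_{1\le t\le T+1}$, which determines the data. The chain rule, convexity for the initial term, and (C.1) give

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le2(T+1)\int F_\theta^2\,d\pi_\theta\le CT\delta^2\lambda^{-m}K^{-2s-\tau}N\le N/200$$

when $c_0$ is small.

Let $\mu$ be the law of $S+\zeta$ with $S$ uniform on $[-\lambda,0]$ and independent of $\zeta$. The density of $S_t$ is bounded below on $[-1,0]$, so $\pi_\theta\ge c\lambda\mu$.

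The Varshamov–Gilbert lemma [22, Lemma 2.9] gives at least $2^{N/8}+1$ vectors $\theta$, including $0$, at mutual Hamming distance at least $N/8$. By (C.1), any two of them satisfy

$$\|F_\theta-F_{\theta'}\|_{L^2(\mu)}^2\ge c\lambda^{2m}\delta^2K^{-2s-\tau}N\ge c\lambda^{5m}K^{-2\beta-s}.\tag{C.2}$$

The divergences are below $\frac1{16}\log2^{N/8}$. By [22, Theorem 2.5], every estimator of $F_\theta$ has, for some $\theta$, an error of at least half the minimal separation with probability at least $c$. Apply this to $\widehat F(x)=\int_D\widehat\Psi(x)(u)\,du$ and use $\pi_\theta\ge c\lambda\mu$. ∎

The noise of Step 1 does not depend on $T$, and $\lambda\asymp(\log T)^{-2}$. If the noise may depend on $T$, keep only level $k$, take $I_{a,k}=I_a$, and replace the amplitude $k^{-2}$ by $\lambda=1/2$. The same proof then gives the bound without a logarithmic loss.

In each application below, $g_\theta$ denotes $\delta$ times the $\theta$-weighted sum of the tensor products of the bumps $\chi_Q$ and $\phi_\nu$ occurring in the $f_i$. It is a function of $s+\tau$ variables. Its terms have disjoint supports at scale $1/K$, so $g_\theta\in\mathcal C^\beta(1)$ for small $c_0$, and $|g_\theta|\le C\delta$.

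**Proof of Theorem 3.4.** Take a type $(\beta,s,\tau)$ attaining (2.1). If $2\beta<\tau$, replace $s$ by $0$; a gate of the new type also has the original type. The exponent in Lemma C.1 then equals $\alpha/(1+\alpha)$.

Write $s=s'+s''$ with $s',s''\le d$. Use $\tau$ factors $(0,1)$, followed by $(s',0)$ and $(s'',0)$. Define

$$y_a(x)=\int_D\chi_a(v)\iota(x(v))\,dv,\qquad a=1,\dots,\tau,$$

$$F_\theta(x)=\iint g_\theta\big(u_1,\dots,u_{s'},v_1,\dots,v_{s''},y_1(x),\dots,y_\tau(x)\big)\,\iota(x(u))\,\iota(x(v))\,du\,dv .$$

If $s'=0$, omit the factor $(s',0)$ and the term $\iota(x(u))$, and do likewise for $s''$. Since $\phi_\nu\circ\iota=\phi_\nu$, the functional $F_\theta$ has the form required by Lemma C.1.

It is computed by three integral layers. The first outputs $\iota(x(u))$ and the $y_a(x)$. The second integrates over $v$. The third has kernel $\iota(z)$ and averages the result, which lies in $[-1,1]$ for large $T$.

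The gate $g_\theta$ has type $(\beta,s,\tau)$. Every other gate is a fixed smooth function of at most two parents, with products cut off outside their bounded range. These gates have any given type with $\tau\ge2$ once $R\ge R_0$. Lemma C.1 and the comment after it give both assertions. ∎

**Proof of Corollary 3.1.** The only state source used is $z$. The sources $(v,z)$ are separated from a gate of $g_i$ by its parents, by themselves, and by all outputs of any earlier $g_j$. The gate therefore has type $(\beta_i,t_i^*-1,1)$, and Theorem 3.3 gives the upper bound.

For the lower bound, take $i$ attaining the maximum in $\phi_T^*$, and use the single factor $(s,1)$ with $s=t_i^*-1$. The levels before $i$ pass $v_1,\dots,v_s,z$ through $\iota$, level $i$ applies $g_\theta$, and later levels apply $\iota$. Unused components are zero. This gives an operator in $\mathcal U$ with

$$F_\theta(x)=\int_Dg_\theta(v_1,\dots,v_s,x(v))\,dv,\tag{C.3}$$

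and Lemma C.1 applies.

For the restricted error, use the fixed noise of Step 1. It suffices to check (C.2) with $\mu$ restricted to $\{\|x\|_\infty\le1\}$. If $s=0$, then $x$ is constant and the features vanish outside this set. If $s\ge1$, the levels of $\zeta$ other than $k$ are independent of the features. They are bounded by $1/2$ with probability at least $\mathbb P(\|\zeta\|_\infty\le1/2)>0$. Level $k$ exceeds $1/2$ with probability at most $2K^de^{-k^4/8}$, which is negligible against every power of $T$. So (C.2) holds with a smaller constant. ∎

**Proof of Corollary 3.2.** Each kernel is one gate of type $(\beta,2d,2)$, so Theorem 3.3 gives the upper bound. For the lower bound, use two factors $(d,1)$ and

$$F_\theta(x)=\iint g_\theta(u,v,x(u),x(v))\,du\,dv .$$

The first layer has kernel $g_\theta$ and the last has kernel $\iota(z)$. Intermediate integral layers have kernel $\iota(y)$, and intermediate flow layers have kernel $0$. Lemma C.1 applies. ∎

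**Remark C.1 (Randomization is necessary in Theorem 3.1).** Consider (C.3) with $s\ge1$ and $\lambda=1/2$. Any two of the Varshamov–Gilbert vectors differ in at least one eighth of the cells. Take $x=\sum_Qz_Q\omega_Q$, with each $z_Q\in[-1/2,1/2]$ chosen to maximize the contribution of its cell. Then $F_\theta(x)-F_{\theta'}(x)\ge cK^{-\beta}$.

Thus there are $2^{cK^{s+1}}$ operators that are $cK^{-\beta}$ apart in the supremum over $\|x\|_\infty\le1$. Uniform approximation with $n$ bits therefore has worst-case squared error at least $cn^{-2\beta/(s+1)}$, the order that leads to the finite-dimensional regression rate. Theorem 3.1 gives $n^{-(2\beta+s)/(s+1)}$, up to logarithms.
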